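\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{The transition line of the $p$-spin interaction Ising spin glass
in a field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
We prove that in a fixed uniform field $h>0$ every mixed $p$-spin Ising
glass loses replica symmetry at a single temperature $T_c(h)$. For the
pure model with any integer $p\ge3$ we prove that there are exactly two
critical fields $h_1<h_2$. Just below $T_c(h)$, replica symmetry
breaking is one-step and discontinuous if $h<h_1$, one-step and
continuous if $h_1\le h<h_2$, and full if $h>h_2$. The transition lies
on the Almeida--Thouless line precisely when $h\ge h_1$. In the second
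regime the break point tends to the value calculated by Gillin and
Sherrington.
\end{abstract}

The replica analysis published in 1999 by de Oliveira and Fontanari
(OF)\cite{of} added a uniform field to Gardner's $p$-spin
glass\cite{g}. The spins $\sigma_i=\pm1$ have energy
\begin{gather}
\mathcal H=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots
\sigma_{i_p}-h\sum_i\sigma_i ,
\end{gather}
with independent centred Gaussian couplings of variance $p!/2N^{p-1}$.
OF predicted that the replica symmetric (RS) phase gives way to one-step
replica symmetry breaking (1RSB), discontinuously below a critical field
and continuously above it. Gillin and Sherrington (GS)\cite{gs}
corrected the value of the break point $x$ on the continuous branch.
With Nishimori\cite{gns} they then located a triple point at which that
branch meets a phase of full replica symmetry breaking (FRSB). We prove
this description of the transition for every $p\ge3$.

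The free energy is the minimum of the Parisi functional\cite{t,pan}, and
the minimizing measure $\mu$ on $[0,1]$ is unique\cite{ac1}. RS means
that $\mu$ is a point mass, and 1RSB that it has two atoms. The closest
rigorous results are those of Zhou, who determined the phases for
$p\ge3$ at $h=0$\cite{z}, and of Lopatto, who determined them for $p=2$
in any field\cite{l1,l2,l3}. For mixtures of several $p$, instability in
the sense of Almeida and Thouless (AT) rules out RS\cite{jt}, but
stability does not imply it\cite{ms}. We know of no earlier rigorous
determination of the transition line for $p\ge3$ and $h>0$.

Our first result applies to any mixture. Let the random part of
$\beta\mathcal H$ have covariance $N\xi(q)$ at overlap $q$, to leading
order, where $\beta=1/T$, $\xi=\beta^2\xi_0$, and
$\xi_0(q)=\sum_{p\ge2}c_pq^p$ is nonzero, has $c_p\ge0$ and converges
for some $q>1$. The pure model has $\xi_0=q^p/2$.

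\begin{theorem}\label{t1}
For every such $\xi_0$ and every $h>0$ there is $T_c(h)\in(0,\infty)$
such that $\mu$ is RS if and only if $T\ge T_c(h)$.
\end{theorem}

For $t,H>0$ let $Y$ be Gaussian with mean $H$ and variance $t$, and put
$S(j)\doteq\E\sech^jY$. The RS equation is
\begin{gather}\label{rs}
q=1-S(2),\qquad t=\xi'(q),\qquad H=\beta h .
\end{gather}
For the pure model write $n\doteq p-1$, $a\doteq1-1/n\in[\frac12,1)$ and
$\kappa\doteq a/t$. Each pair $(t,H)$ determines $q$, $\beta$ and $h$
through \eqref{rs}. The AT line is
\begin{gather}\label{at}
ntS(4)=q ,
\end{gather}
and we shall see that it has one point for each $t>0$. On it define
\begin{align}
\lambda&\doteq\frac{(4+\kappa)S(4)}{2S(6)}-2,\label{lam}\\
\nu&\doteq\Big(16-\frac{a(a+1)}{t^2}\Big)S(4)-48(1+\lambda)S(6)
+6(6+8\lambda+\lambda^2)S(8).\label{nu}
\end{align}
The quantity $\lambda$ is the break point of GS.

\begin{theorem}\label{t2}
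Consider the pure model with integer $p\ge3$. The equation $\lambda=1$
has one solution $t_1$, and $\nu$ has one zero $t_2$ in $[t_1,\infty)$.
The corresponding fields satisfy $0<h_1<h_2$. For $h\ge h_1$ the
transition lies on the AT line, while for $0<h<h_1$ the RS solution is
strictly stable at $T_c(h)$. If $T<T_c(h)$ is close enough to $T_c(h)$,
the following hold, with limits taken as $T\uparrow T_c(h)$.
\begin{enumerate}
\item[(i)] For $0<h<h_1$, $\mu=x\delta_{q_0}+(1-x)\delta_{q_1}$ with
$0<x<1$. Here $x\to1$, and $q_1-q_0$ has a positive limit.
\item[(ii)] For $h_1\le h<h_2$, $\mu$ has the same form with $q_0<q_1$,
but $q_1-q_0\to0$ and $x\to\lambda$.
\item[(iii)] For $h>h_2$, the support of $\mu$ is an interval
$[q_0,q_1]$ with $0<q_1-q_0\to0$. The density is continuous and positive
inside it, and the ends carry atoms whose masses tend to $\lambda$ and
$1-\lambda$ respectively.
\end{enumerate}
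\end{theorem}

We do not decide the type of breaking at the single field $h_2$, and we
make no claim about further transitions at lower temperatures.

We first recall the conditions that characterize $\mu$. Let $Q$ be the
inverse function of $\xi'$, which is concave, and put
$m(s)\doteq\mu([0,Q(s)])$ for $0\le s\le\xi'(1)$. Solve
\begin{gather*}
u_s+\tfrac12(u_{zz}+mu_z^2)=0,\quad u(\xi'(1),z)=\ln\cosh z;\qquad
dY_s=mu_z\,ds+dW_s,\quad Y_0=H,
\end{gather*}
where $W$ is Brownian motion. With $C\doteq u_{zz}$ and all functions
evaluated at $(s,Y_s)$, set
\begin{gather*}
\Gamma(s)\doteq\E u_z^2,\qquad G(s)\doteq\E C^2,\qquad
f(s)\doteq\int^s(\Gamma-Q).
\end{gather*}
A measure is the Parisi measure if and only if $f$ attains its maximum
at $\xi'(q)$ for every $q$ in its support\cite{c,jt}. The spatial
derivatives of $u$ are bounded, and their moments are continuous in the
measure, $\beta$ and $h$, uniformly in time\cite{ac2,jt}. The Parisi
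measure is continuous in $\beta$, by uniqueness and compactness. It\^o's
formula gives $\Gamma'=G$ and, almost everywhere\cite{ac2,l3},
\begin{gather}\label{mom}
G'=\E(C_z^2-2mC^3),\quad (\E C_z^2)'=\E(C_{zz}^2-6mCC_z^2),\quad
(\E C^3)'=3\E(CC_z^2-mC^4).
\end{gather}

Throughout we write $b\doteq\tanh z$, $y\doteq\sech^2z$ and
$X\doteq z/b-1$. The function $X$ is nonnegative and increases with
$|z|$. For $\mu=\delta_q$ satisfying \eqref{rs}, $Y_t$ has the law of
$Y$, and for $s\ge t$ we have $u_z=b$ and $C=y$. Thus $G(t)=S(4)$.
Normalize $f(t)=0$ and put $F(\tau)\doteq f(t+\tau)/\tau^2$. This is
smooth for $\tau\ge0$, and $2F(0)=S(4)-1/\xi''(q)$. On $[0,t]$ the
function $\Gamma-Q$ is strictly convex by \eqref{mom}, so $F(0)\le0$
implies $f'>0$ on $[0,t)$. Therefore
\begin{gather}\label{crit}
\delta_q\text{ is the Parisi measure}\iff
\text{\eqref{rs} holds and }F\le0 .
\end{gather}

Our estimates concern a smooth positive even weight $\rho$ with Gaussian
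decay. Let $\av{\cdot}_k$ and $[\cdot]_k$ be the averages over $z>0$
with weights $y^k\rho$ and $b^2y^k\rho$, and define
\begin{gather*}
\psi\doteq\frac{\rho'}{b\rho},\qquad
\gamma_k\doteq\frac{\av y_k}{\av{b^2}_k},\qquad
\gamma\doteq\gamma_2,\qquad d\doteq\gamma+2-\gamma_3 .
\end{gather*}
Integrating the derivatives of $by^k\rho$ and $(z-b)y^k\rho$ gives
\begin{gather}\label{ibp}
\gamma_k=2k-[\psi]_k,\qquad [X(2k-\psi)]_k=1 .
\end{gather}
If $\psi-[\psi]_k$ changes sign only from $+$ to $-$, then $\psi$
correlates positively with $y$ and negatively with $X$. In that case
\begin{gather}\label{cheb}
\gamma_{k+1}\le\gamma_k+2,\qquad [X]_k\le1/\gamma_k,\qquad
\av{zb}_k\le1/\gamma_k .
\end{gather}
We also need the (normalized Stein) kernel $\eta_k>0$, defined by
\begin{gather*}
\eta_k\,by^k\rho\doteq\int_z^\infty\big((1+\gamma_k)b^2-1\big)y^k\rho .
\end{gather*}
If $\ln\rho$ varies at rate $\ell(z)$, integration by parts shows that
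$\gamma_k$ varies at rate $-[\eta_k\ell'/b]_k$. The same integration,
applied to the variance $\av{b^4}_2-\av{b^2}_2^2$, gives
\begin{gather}\label{deta}
d=2[1-\eta_2]_3<2 .
\end{gather}

Unless stated otherwise, $\rho$ is proportional to the symmetrized
density of $Y$:
\begin{gather*}
\rho\doteq e^{-\eps z^2/2}\cosh\theta z,\qquad \eps\doteq1/t,\qquad
\theta\doteq H/t,\qquad \vartheta\doteq\max(1,\theta^2).
\end{gather*}
Then $\gamma_k/(1+\gamma_k)=S(2k+2)/S(2k)$, and
$\psi=\psi_\theta-\eps(1+X)$ with
$\psi_\theta\doteq\theta\tanh(\theta z)/b$.

\begin{lemma}\label{l1}
The function $\psi_\theta$ is monotone on $z>0$, running from $\theta^2$
to $\theta$. If $\theta\ge1$ or $\eps\ge\frac14$, then $\psi$ is
nonincreasing, so that \eqref{cheb} holds, and $\eta_k\le1$. If
$\vartheta\le2$ and $k\ge2$, then
\begin{gather}\label{bar}
\eta_k\ge\frac1{1+\alpha_kX},\qquad
\alpha_k\doteq\frac{\eps+\vartheta^2-\vartheta}{2k+\eps-\vartheta}\le1 .
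\end{gather}
\end{lemma}

\begin{proof}
With $w_j\doteq(2z)^{2j+1}/(2j+1)!$ for $j\ge1$, we have
\begin{gather*}
\frac{\psi_\theta'}{X'}=\theta^2\sech^2(\theta z)\,
\frac{\sum(1-\theta^{2j})w_j}{\sum w_j}.
\end{gather*}
For $\theta\le1$ this lies in $[0,\frac14]$. That is clear if
$\theta^2\le\frac14$. Otherwise use $1-\theta^{2j}\le j(1-\theta^2)$ and
$jw_{j+1}\le z^2w_j/5$, which give
$\sum jw_j\le\cosh^2(\theta z)\sum w_j$. For $\theta\ge1$,
\begin{gather*}
\sum(\theta^{2j}-1)w_j\le(\theta^2-1)\sum j\theta^{2j-2}w_j
\le(\theta^2-1)w_1\frac{\sinh2\theta z}{2\theta z},
\end{gather*}
so that $0\le-(1+X)\psi_\theta'\le(\theta^4-\theta^2)X'$. This proves
the claims about $\psi_\theta$ and $\psi$.

For a trial function $\eta$, the product $(\eta_k-\eta)by^k\rho$
vanishes at $0$ and $\infty$. Its derivative is
$b^2y^k\rho\,(\Omega-1-\gamma_k)$, where
\begin{gather*}
\Omega\doteq(1-\eta)/b^2-\eta'/b+\eta(2k+1-\psi).
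\end{gather*}
Hence $\eta_k\le\eta$ if $\Omega$ is nondecreasing, and $\eta_k\ge\eta$
if it is nonincreasing. The upper bound follows with $\eta=1$. Now take
$\eta=1/(1+\alpha X)$ with $0<\alpha\le1$. Since
$X'/b=1+X-X/b^2\ge0$, the first two terms of $\Omega$ add up to
$\alpha\eta^2(\alpha X^2/b^2+1+X)$, whose derivative is at most
$\alpha\eta^2X'(1-2\alpha\eta X'/b)\le\alpha\eta^2X'$. Adding the
derivative of the third term, we obtain
\begin{gather*}
\Omega'\le\eta^2X'\{\eps+\vartheta^2-\vartheta
-\alpha(2k+\eps-\psi_\theta)\},
\end{gather*}
which is nonpositive for $\alpha=\alpha_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Suppose that $\delta_q$ is the Parisi measure at $\beta_0$. Then
$\xi''(q)S(4)\le1$, and the $q$-derivative of $1-S(2)$ is
$\xi''(q)(S(4)-2\E b^2y)<1$. So \eqref{rs} has a locally unique smooth
branch. Let $D$ denote $d/d\ln\beta^2$ along it, at fixed $h$ and
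$\tau$. We show that $DF>0$ at every zero of $F$.

Put $c\doteq\xi''(q)Dq$, so that $Dt=t+c$. Gaussian integration by parts
gives, for a smooth function $g$ evaluated at $z=Y$,
\begin{gather}\label{D}
D\E g=\tfrac12\E(zg'+cg'')
=\E\big((\tfrac12z-cb)g'\big)+c\E(\tfrac12g''+bg').
\end{gather}
The last operator is the generator of $Y_s$ for $s\ge t$. The transition
density of this process is the Gaussian one multiplied by
$e^{-\tau/2}\cosh z'/\cosh z$. Symmetrizing in $W_\tau$, we find
$\Gamma(t+\tau)=1-\E\phi_\tau(y)$, where
\begin{gather*}
\phi_\tau(y)\doteq e^{-\tau/2}\E_W
\frac{y\cosh W_\tau}{1+y\sinh^2W_\tau}
\end{gather*}
is increasing and concave in $y$. Thus \eqref{D} gives
\begin{gather*}
D\Gamma(t+\tau)=I(\tau)+cG(t+\tau),\qquad
I(\tau)\doteq\E\big(b^2y\,\phi_\tau'(y)(1+X-2c)\big).
\end{gather*}
At $\tau=0$ this reads $I(0)=c\{Q'(t)-G(t)\}$. Since $G(t)\le Q'(t)$, it
forces $c>0$ and $I(0)\ge0$. The factor $1+X-2c$ increases with $|z|$,
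and so does the positive factor $\phi_\tau'(y)$. Hence $I(\tau)\ge0$ for
all $\tau$. Also $D\{Q(t+\tau)\}=(c-\tau)Q'(t+\tau)$. Integrating,
\begin{gather*}
D\{f(t+\tau)\}\ge cf'(t+\tau)+\int_t^{t+\tau}(s-t)Q'(s)\,ds .
\end{gather*}
A zero $\tau>0$ of $F$ is an interior maximum of $f$, because $f'<0$
near $\xi'(1)$. So $f'$ vanishes there and $DF>0$.

Suppose next that $F(0)=0$. Then $I(0)=0$, which means $2c=1+[X]_1$.
Moreover $F\le0$ requires $4S(4)-6S(6)=G'(t+)\le Q''(t)\le0$, so
$\gamma\ge2$. We have $D\ln\xi''(q)\ge1$, and \eqref{D} with $g=y^2$
yields
\begin{gather}\label{marg}
D\ln\{\xi''(q)S(4)\}\ge1-2\av{zb}_2+(1+[X]_1)\frac{4-\gamma}{\gamma+1}.
\end{gather}
If $\psi$ is nonincreasing, \eqref{cheb} makes this positive for
$2\le\gamma\le4$. For $\gamma>4$ it gives $[X]_1\le1/(\gamma-2)$ and the
lower bound
\begin{gather*}
\frac{\gamma-2}{\gamma}
-\frac{(\gamma-1)(\gamma-4)}{(\gamma-2)(\gamma+1)}>0 .
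\end{gather*}
Otherwise $\theta<1$ and $\eps<\frac14$. Then $\psi\le1$, and
\eqref{ibp} gives $[X]_k\le1/(2k-1)$, $3\le\gamma\le\frac{13}3$ and
$\av{zb}_2\le\frac13$. The right side of \eqref{marg} is at least
$\frac16$. So $DF(0)>0$ in every case.

By compactness in $\tau$, $F<0$ for $\beta$ slightly below $\beta_0$.
The set of RS values of $\beta$ is closed, so it contains $(0,\beta_0]$.
It is nonempty, since $G\le1<Q'$ when $\xi''(1)<1$. It is bounded: as
$\beta\to\infty$, \eqref{rs} forces $q\to1$, so $\beta S(4)$ stays away
from zero and $\xi''(q)S(4)\to\infty$.
\end{proof}

The proof also identifies the transition. If $F<0$ at $\beta_0$, RS
persists slightly beyond $\beta_0$. If $F$ has a zero, the local branch
violates \eqref{crit} slightly beyond $\beta_0$, and the continuity of
$\mu$ excludes any other branch. Hence
\begin{gather}\label{edge}
\text{an RS point has }T=T_c(h)\text{ if and only if }\max F=0 .
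\end{gather}

From now on we consider the pure model, where $Q'(s)$ is proportional to
$s^{-a}$. The next lemma shows that on the AT line a local test decides
the global condition \eqref{crit}. We use variation
diminishing\cite{k} and a maximum principle for a logarithmic derivative
of a heat solution, a device also used in \cite{en,l2}.

\begin{lemma}\label{l2}
For $\mu=\delta_q$ and any $t,H>0$, the function $s^aG(s)$ has negative
second derivative at each of its stationary points in $s\ge t$, with
right derivatives understood at $t$.
\end{lemma}

\begin{proof}
Within this proof $\psi$, $\gamma$ and the averages refer to the
symmetrized density of $Y_s$. This is proportional to $r\cosh z$, where
$r_s=\frac12r''$ and $r=\rho/\cosh z$ at time $t$. By \eqref{mom},
\begin{gather*}
G'/G=\av{4-6y}_2=-\frac{2\gamma-4}{\gamma+1},\qquad
G''/G=\av{16-96y+90y^2}_2 .
\end{gather*}
At a stationary point, $K\doteq-G'/G$ equals $a/s$, so $\gamma>2$. We
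need $G''/G<(1+1/a)K^2$, and shall prove $G''/G\le2K^2$.

If $\theta<1$, then $r$ decreases on $z>0$ at time $t$ and hence at all
later times. So $\psi\le1$, $\gamma\ge3$, $K\ge\frac12$ and $t\le s<2$.
By Lemma \ref{l1}, therefore, $\psi$ is nonincreasing at time $t$
whatever the value of $\theta$.

For $0\le\omega\le1$, the logarithmic derivative of $r/\cosh\omega z$ is
$b(\psi-1-\psi_\omega)$, so this ratio is initially unimodal on $z>0$.
The heat flow multiplies $\cosh\omega z$ by a constant, and it cannot
increase the number of sign changes of an even function. The ratio tends
to zero at infinity, so it remains unimodal.

If $\gamma<3$, choose $\omega^2=1-2K$. Integration by parts shows that
replacing $r$ by $\cosh\omega z$ gives $\av{4-6y}_2=-K$ and
$\av{16-96y+90y^2}_2=K^2$. The true normalized weight has the same mean
of $y$ as this one, and by unimodality it exceeds it on a single
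interval. Its mean of $y^2$ is therefore smaller, and $G''/G\le K^2$.

Suppose that $\gamma\ge3$. With $Z$ standard Gaussian and
$R(z)\doteq\cosh\theta z/\cosh z$,
\begin{gather}\label{bridge}
r\propto e^{-z^2/2s}\E R\big(tz/s+\sqrt{t(s-t)/s}\,Z\big).
\end{gather}
The function $\chi\doteq\psi-1=r'/(br)$ satisfies
\begin{gather*}
\chi_s=\tfrac12\chi''+(y/b+b\chi)\chi'+y(\chi^2-\chi).
\end{gather*}
We claim that $\chi'\le0$ wherever $z\ge0$ and $\chi\le0$. This holds at
time $t$ and at $z=0$. It holds where $\chi=0$, since $r$ is unimodal.
By \eqref{bridge}, $\chi'\to-1/s$ as $z\to\infty$, uniformly on bounded
time intervals. On such an interval take $k>\sup|\chi'|$. A positive
maximum of $e^{-ks}\chi'$ over $\{\chi\le0\}$ would thus have $\chi<0$,
$z>0$ and $\chi'_s\ge k\chi'$. Differentiating the equation gives
$\chi'_s\le b\chi'^2$ there, which is impossible.

Since $[\psi]_2=4-\gamma\le1$, the claim shows that \eqref{cheb} holds
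for $k=2$. From $(\ln R)''\ge-1$ and \eqref{bridge} we get
$(\ln r)''\ge-1-1/s$, and $1/s\le2K<4$. Then \eqref{ibp} gives
$\gamma\le3+5(1+1/\gamma)$, so $\gamma<9$. Finally $\gamma_3\le\gamma+2$
implies
\begin{gather*}
2K^2-G''/G\ge
\frac{2(\gamma-2)(11\gamma-\gamma^2-12)}{(\gamma+1)^2(\gamma+3)}>0 .
\qedhere
\end{gather*}
\end{proof}

We turn to the AT line. At fixed $t$ the ratio $q/(tS(4))$ increases
strictly to infinity with $H$. At $H=0$ it is at most one, by the
Gaussian Poincar\'e inequality. So \eqref{at} defines a smooth curve
with one point for each $t$. A dot will denote $d/d\ln t$ along it, and
$\zeta\doteq-\dot\theta$.

\begin{lemma}\label{l3}
On the AT line the following hold.
\begin{enumerate}
\item[(a)] $\zeta>0$. If $\theta\ge1$ and $\gamma\ge1$, then
$\zeta\ge\frac12-\frac14\eps(\gamma-1)$.
\item[(b)] If $\theta\ge1$ and $t\ge2$, then $n>t$. If
$\theta^2\ge1+\eps$ and $t\ge1$, then $n>t+1$.
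\item[(c)] If $\kappa>\frac14$, then $\theta^2>\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $w\doteq2z$, $\varsigma\doteq\sinh w/w$ and
$R\doteq1-2/\varsigma+n/\varsigma^2$. Up to a positive factor,
$q-ntS(4)$ equals
\begin{gather*}
\int_0^\infty(\eps b^2-ny^2)\rho
=\int_0^\infty y^2\varsigma^2(\theta z\tanh\theta z-R)\rho ,
\end{gather*}
where we have integrated the Gaussian factor by parts. The bracket on
the right is negative at $0$ and positive at infinity. We check that its
derivative is positive at each zero. For $\varsigma\le n$ this holds
because $R'\le0$. For $\varsigma>n$ we have $0<1-R<2/\varsigma$, and at
a zero
\begin{gather*}
z(\theta z\tanh\theta z)'\ge2R-R^2>1-4/\varsigma^2,\qquad
zR'\le2(\varsigma-2)(w\coth w-1)/\varsigma^2 .
\end{gather*}
It is enough that $2w\coth w<\varsigma+4$, which follows from
\begin{gather*}
4w^2\coth^2w\le4+4w^2<25+\tfrac53w^2+\tfrac19w^4\le(\varsigma+4)^2 .
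\end{gather*}
The bracket thus changes sign once. Where the integral vanishes, its
$\eps$-derivative is therefore negative. Its $\theta$-derivative is
positive, so $\zeta>0$.

For the lower bound, first dilate $Y$, so that $\ln t$ has rate $1$ and
$\theta$ has rate $-\theta/2$. This increases $\ln(tS(4)/q)$ at a rate
at most $1-2\av{zb}_2\le(\gamma-1)/(\gamma+1)$. For $\theta\ge1$ the
$\theta$-derivative of the same function is at most
$-4t\av{b\tanh\theta z}_2\le-4t/(\gamma+1)$. Keeping the function
constant requires $\theta/2-\zeta\le\eps(\gamma-1)/4$.

(b) For $j=0,1$ it suffices to prove $q>t(t+j)S(4)$ at
$\theta^2=1+j\eps$. There $\rho\le\cosh z$, so
\begin{gather*}
S(2)+t(t+j)S(4)\le(2+jt+t^2)\sqrt{\pi/8t}\;e^{-(t+j)/2}.
\end{gather*}
The right side decreases in $t$ on the stated ranges. It is below $0.98$
at $(t,j)=(2,0)$ and below $0.93$ at $(1,1)$.

(c) By (a) it suffices to prove $q<ntS(4)$ at $t=4a\in[2,4)$ and
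$\theta^2=\frac12$. As $q\le1-S(4)$, we need only $(4n-3)S(4)>1$. Here
$\rho\ge1-z^4/48$. Over the real line,
$\int z^4y^2\le\int z^2y=\pi^2/6$, so $\int y^2\rho>1.29$. Thus
\begin{gather*}
(4n-3)S(4)>1.29\,\frac{4+3t}{4-t}\,\frac{e^{-t/4}}{\sqrt{2\pi t}},
\end{gather*}
and the right side increases on $[2,4)$ from a value above $1.1$.
\end{proof}

Along the line $\ln\rho$ varies at rate
$\frac12\eps z^2-\zeta z\tanh\theta z$. With
$g\doteq(z\tanh\theta z)'/b>0$ we therefore have
\begin{gather}\label{gd}
-\dot\gamma_k=\eps[\eta_k(1+X)]_k-\zeta[\eta_kg]_k,\qquad
\dot\kappa=-\kappa,\qquad
\lambda=\frac{4+\kappa(\gamma+1)}{2\gamma}.
\end{gather}
The next two lemmas give the uniqueness of the two critical fields.

\begin{lemma}\label{l4}
If $\lambda=1$, then $\dot\lambda<0$.
\end{lemma}

\begin{proof}
Here $\kappa=(2\gamma-4)/(\gamma+1)$. We show that $\psi$ is
nonincreasing and $a\gamma(\gamma+1)>6$. Both are immediate if
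$\gamma>3$, since then $\eps>\kappa>\frac12$. If $\gamma\le3$, then
$t=a/\kappa\ge1$ and $\vartheta-\eps\ge[\psi]_2\ge1$. So
$\theta^2\ge1+\eps$, $\psi$ is nonincreasing, and Lemma \ref{l3}(b)
gives $1/n<\kappa$. It follows that
\begin{gather*}
1-a<\kappa\le\kappa\,\frac{\gamma+3}{2\gamma}
=1-\frac6{\gamma(\gamma+1)} .
\end{gather*}
Now \eqref{cheb}, \eqref{gd} and $\eta_2\le1$ give
$-\dot\gamma\le\eps(1+1/\gamma)$. Hence
\begin{gather*}
2\gamma\dot\lambda=-\kappa(\gamma+1)-\frac{6\dot\gamma}{\gamma+1}
\le\eps\Big(\frac6\gamma-a(\gamma+1)\Big)<0 .\qedhere
\end{gather*}
\end{proof}

\begin{lemma}\label{l5}
If $\theta\le1$ and $\kappa\le\frac14$, then $\nu>0$. If $\nu=0$ and
$\lambda\le1$, then $\dot\nu>0$.
\end{lemma}

\begin{proof}
Put $c\doteq1/a-\frac12\in(\frac12,\frac32]$ and
$\Sigma\doteq\gamma(\gamma+3)$, and define polynomials in $\gamma$ and
$\kappa$ by
\begin{align*}
U&\doteq\tfrac14\kappa^2(\gamma+1)(c\Sigma-3),&
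A&\doteq(\gamma-2)\{\gamma^2-6-3\kappa(\gamma+1)\}-U,\\
M_0&\doteq\gamma^2+4\gamma+6+3\kappa(\gamma+1),&
M&\doteq M_0-\tfrac14\kappa^2(\gamma+1)(c\gamma-\tfrac32).
\end{align*}
Substitution in \eqref{nu} gives
\begin{gather}\label{P}
\frac{\gamma^2(1+\gamma_3)}{4S(6)}\,\nu
=(1+\gamma_3)M-\tfrac32\gamma^2(6+8\lambda+\lambda^2)=A-dM\doteq P .
\end{gather}
Subscripts $\gamma$ and $\kappa$ denote partial derivatives at fixed $a$
and $d$.

\emph{The first claim.} Here $\eps\le\frac12$ and $\psi\le1-\eps$. By
\eqref{ibp}, \eqref{deta} and \eqref{bar},
\begin{gather*}
\gamma\ge3+\eps,\qquad d\le2\alpha_2[X]_3\le\bar d\doteq
\frac{2\eps}{(3+\eps)(5+\eps)}\le\frac1{15}.
\end{gather*}
Since $0<M\le M_0$, we have $P\ge A-\bar dM_0$. The $\gamma$-derivative
of this bound is at least $2.9\gamma^2-6\gamma-6>0$ for $\gamma\ge3$, so
we may set $\gamma=3+\eps$. Then $\bar dM_0\le4\eps$. Using
$c\kappa^2=\kappa\eps-\frac12\kappa^2$, regard $A$ as a polynomial in
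$\kappa$ at fixed $\eps$. It decreases on $[0,\frac14]$, and its value
at $\frac14$ is at least $0.75+1.2\eps+2.9\eps^2>4\eps$.

\emph{Location of a zero.} Now let $P=0$ and $\lambda\le1$. Then $M>0$
by \eqref{P}, $\gamma>2$ by \eqref{gd}, and $U>0$. By the first claim,
either
\begin{gather*}
\text{(A)}\quad\kappa>\tfrac14,\qquad\text{or}\qquad
\text{(B)}\quad\kappa\le\tfrac14\text{ and }\theta>1 .
\end{gather*}
In both cases $\theta^2>\frac12$ and $\psi$ is nonincreasing. So
$d\ge0$ and $A\ge0$, that is,
\begin{gather}\label{con}
\gamma^2-6\ge3\kappa(\gamma+1)+U/(\gamma-2).
\end{gather}
To bound $\theta$, combine $\av{\rho''/\rho}_2=16-20\av y_2$ with
$\av{z\rho'/\rho}_2=4\av{zb}_2-1$ to get
\begin{gather*}
\theta^2+4=\frac{20}{\gamma+1}+\eps\av{\theta z\tanh\theta z+4zb}_2 .
\end{gather*}
For $\theta\ge1$ the last average is at most $(\theta^2+4)/\gamma$, so
\begin{gather}\label{th}
(\theta^2+4)(\gamma+1)(\gamma-\eps)\le20\gamma .
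\end{gather}

In case (A), \eqref{con} gives $\gamma>3$. Write $v\doteq\gamma-2$. At
fixed $\eps$, $U$ is then least when $a=\frac12$, so
$U\ge\frac3{32}\eps^2(\gamma+1)(\Sigma-2)\ge\eps^2(\gamma+1)v$. Thus
\begin{gather*}
3\kappa+\eps^2\le\frac{\gamma^2-6}{\gamma+1}\le1.2v-0.4 .
\end{gather*}
Since $\eps/2\le\kappa\le\eps$, this implies $\eps\le v/2$ and
$\kappa\le0.3v$. By \eqref{ibp} and \eqref{cheb},
$\gamma\le3.5+\eps(1+1/\gamma)$. Inserting $v\le1.5+\frac43\eps$ in the
display gives $\eps\le\frac54$, and then $\gamma\le5$. Finally
\eqref{th} with $\eps\le v/2$ gives $\vartheta\le2$. In summary,
\begin{gather}\label{A}
\text{(A)}\quad3\le\gamma\le5,\quad\eps\le\min(v/2,\tfrac54),\quad
\kappa\le0.3v,\quad\vartheta\le2,\quad\alpha_3\le\tfrac58 .
\end{gather}

In case (B), $t\ge2$, so $n>t$ by Lemma \ref{l3}(b). Hence $1-a<\eps$
and $n\ge3$, so $a\ge\frac23$ and $\eps\le\frac38$. We have
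$\gamma\le3+\eps(1+1/\gamma)$. By \eqref{con},
$(\gamma+1)(\gamma-\eps)\ge\frac12\gamma^2+\gamma+3\ge(1+\sqrt6)\gamma$,
which we insert in \eqref{th}. This gives
\begin{gather}\label{B}
\text{(B)}\quad\sqrt6\le\gamma\le3.5,\quad\vartheta\le1.8,\quad
\alpha_3\le0.4,\quad\zeta\ge\tfrac12-\tfrac58\eps .
\end{gather}

Put $L\doteq\gamma+2.45+3\kappa$. In both cases
$\sqrt6\le\gamma\le5$ and $c\kappa\le\frac34\eps<1$, and the definitions
give
\begin{gather}\label{M}
M_\gamma\ge3,\quad M_\kappa\ge0,\quad 2M/\gamma-M_\gamma\ge4,\quad
A_\gamma\le M\le(\gamma+2)L .
\end{gather}
Since $L\le3\gamma<3\gamma_3$, it follows that $M/\gamma_3\le L+3d$.

\emph{The derivative.} The function $g$ in \eqref{gd} decreases to $1$
when $\theta^2\ge\frac12$. To see this, put $w\doteq2\theta z$ and
$\chi(w)\doteq w/\sinh w\le1$. Then
\begin{gather*}
\frac{zg'}g=\chi(w)\Big(1-\frac{w\coth w-1}{1+\chi(w)}\Big)
-\chi(w/\theta).
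\end{gather*}
By the product formula for $\sinh$, $\ln\chi$ is convex in $w^2$. Hence
$\chi(w/\theta)\ge\chi(\sqrt2w)\ge\chi(w)\{1-\frac12(w\coth w-1)\}$, and
$g'\le0$. Lemma \ref{l1} and Chebyshev's correlation inequality now give
\begin{align*}
[\eta_2(1+X)]_2&\ge1,&[\eta_2g]_2&\le[g]_2\le[g]_3,\\
[\eta_3(1+X)]_3&\le1+1/\gamma_3,&
[\eta_3g]_3&\ge(1-\alpha_3/\gamma_3)[g]_3 .
\end{align*}
We have
$\dot P=-(M-P_\gamma)\dot\gamma+M\dot\gamma_3-a\eps P_\kappa$, and
$M-P_\gamma\ge0$ by \eqref{M}. Therefore
\begin{gather}\label{Pd}
\dot P\ge\zeta[g]_3E_1-\eps E_2,\qquad
E_1\doteq P_\gamma-\frac{\alpha_3M}{\gamma_3},\qquad
E_2\doteq P_\gamma+aP_\kappa+\frac M{\gamma_3}.
\end{gather}
In $E_1$ replace $P_\gamma$ by the equal quantity $P_\gamma-2P/\gamma$.
By \eqref{M}, the terms containing $d$ may then be dropped:
$E_1\ge A_\gamma-2A/\gamma-\alpha_3L$ and
$E_2\le A_\gamma+aA_\kappa+L$. Explicitly,
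\begin{align*}
E_1&\ge\gamma^2+6-\frac{24}\gamma-\kappa\Big(3+\frac{12}\gamma\Big)
-\frac{\kappa^2}4\Big(c(\gamma^2-3)+3+\frac6\gamma\Big)-\alpha_3L,\\
E_2&\le3(1-a)(\gamma+1)(\gamma-2)+2.45-6\kappa(\gamma-1)\\
&\quad-\frac\kappa2(\gamma+1)\{(1-\tfrac12a)\Sigma-3a\}
-\frac{\kappa^2}4\{c(3\gamma^2+8\gamma+3)-3\}.
\end{align*}

In case (A), \eqref{A} and $c\kappa\le\frac38v$ give
\begin{gather*}
E_1\ge(v+2)^2-2-\tfrac58(v+4.45)-0.3v(9+2.5v)>0\qquad(v\ge1).
\end{gather*}
The bound on $E_2$ decreases in $\kappa$, so set $\kappa=\frac14$. Its
$a$-derivative is then at most
$(\gamma+1)\{(\gamma^2+6\gamma+11)/16-3v\}<0$, so set $a=\frac12$. This
leaves
\begin{gather*}
E_2\le1.12-\tfrac3{32}\gamma(\gamma^2-11.25\gamma+35).
\end{gather*}
The right side increases on $[3,5]$ and is negative at $5$. Thus
$\dot P>0$.

In case (B), $c\le1$, and the terms containing $\kappa$ in the bound on
$E_1$ total at least $-10\kappa$. By \eqref{con},
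$\gamma^2-6\ge10\kappa$ and $\gamma-\sqrt6\ge2\kappa$. Hence
\begin{gather*}
E_1\ge11.02-24/\gamma-0.4\gamma\ge0.24+2.3(\gamma-\sqrt6)
\ge0.24+3\eps .
\end{gather*}
In the bound on $E_2$, drop the last term and use $1-a<\eps$. This gives
$E_2\le2.45-\eps V$, where
\begin{gather*}
V\doteq6a(\gamma-1)+\tfrac12(\gamma+1)\{(a-\tfrac12a^2)\Sigma-3a^2\}
-3(\gamma+1)(\gamma-2)
\end{gather*}
is concave in $a$. At $a=\frac23$ and $a=1$ it equals
$\frac29\gamma^3-\frac{19}9\gamma^2+7\gamma+\frac43$ and
$\frac14\gamma^3-2\gamma^2+\frac{33}4\gamma-\frac32$ respectively. Both
cubics are increasing and exceed $9$ at $\sqrt6$. By \eqref{B} and
\eqref{Pd},
\begin{gather*}
\dot P\ge(\tfrac12-\tfrac58\eps)(0.24+3\eps)-\eps(2.45-9\eps)
=0.12-1.1\eps+7.125\eps^2>0 .\qedhere
\end{gather*}
\end{proof}

It remains to assemble these facts and to pass below $T_c$. The use of
the third derivative of $\Gamma-Q$ to exclude gaps in the support
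follows the treatment of $p=2$ in \cite{l2}, where its use near the
critical point is credited to Zhou.

\begin{proof}[Proof of Theorem \ref{t2}]
As $t\to0$, $\lambda\ge\kappa/2\to\infty$. For large $t$, Lemma
\ref{l3}(b) gives $\theta<1$, so $\gamma\ge3$ and
$\lambda\le\frac23(1+\kappa)<1$. By Lemma \ref{l4}, $\lambda=1$ at a
single point $t_1$, and $\lambda\le1$ exactly for $t\ge t_1$. For
$\mu=\delta_q$ on the AT line, \eqref{mom} gives
\begin{gather}\label{third}
G(t)=Q'(t),\qquad G'(t+)-Q''(t)=2S(6)(\lambda-1).
\end{gather}
At $t_1$ we also have $\nu=G''(t+)-Q'''(t)$, which is negative by Lemma
\ref{l2}. By Lemma \ref{l5}, $\nu$ is positive for large $t$ and has a
single zero $t_2>t_1$ in $[t_1,\infty)$.

For $t\ge t_1$, \eqref{third} and Lemma \ref{l2} show that $G/Q'$
decreases strictly on $s\ge t$. So $t$ is the only maximizer of $f$, and
by \eqref{crit} and \eqref{edge} the point has $T=T_c(h)$. The field
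determines $T_c(h)$, hence $q$ and $t$. Thus $t\mapsto h$ is continuous
and injective on $[t_1,\infty)$. As $t\to\infty$ we have $q\to1$, and
$tS(4)\le1$ forces $H^2/t\to\infty$. So
$h^2=\frac12pq^nH^2/t\to\infty$. The map is therefore increasing, with
range $[h_1,\infty)$, and $h_1<h_2$.

Let $h<h_1$ and $T=T_c(h)$. If $F(0)=0$, the point would lie on the AT
line with $\lambda\le1$, by \eqref{third}, and we would have $h\ge h_1$.
So $F(0)<0$, and by \eqref{edge} $f$ has a second maximizer $s_*>t$. By
Rolle's theorem $f''=G-Q'$ has two zeros in $(t,s_*)$, and by Lemma
\ref{l2} it is negative on $s\ge s_*$. Thus $f$ has exactly two
maximizers, both nondegenerate. For the Parisi measure at a nearby
temperature, $f'$ and $f''$ are close to their values at $T_c(h)$, so
$f$ has at most two maximizers. Below $T_c(h)$ both carry mass, by
Theorem \ref{t1}. They converge to $t$ and $s_*$, while
$\mu\to\delta_q$. This proves (i).

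Let $h\ge h_1$ and $T\uparrow T_c(h)$. We use $s=\xi'(q)$ as coordinate
on the support, and call its extreme points $s_-<s_+$. Both converge to
$t$, the only maximizer in the limit. By \eqref{mom},
\begin{gather*}
f'''=2(\Lambda-m)\E C^3,\qquad
\Lambda(s)\doteq\frac{\E C_z^2-Q''}{2\E C^3},
\end{gather*}
and $\Lambda$ is Lipschitz and tends to $\lambda$ uniformly on
$[s_-,s_+]$. Between any two support points $f''$ has at least two
zeros, so $\Lambda-m$ cannot keep a strict sign there. Apply this to the
first gap if $s_-$ is isolated, and otherwise to support points tending
to $s_-$. In either case $m(s_-)\to\lambda$. Likewise the left limit of
$m$ at $s_+$ tends to $\lambda$. As $m$ is monotone, $m\to\lambda$
uniformly on $[s_-,s_+)$. On this interval \eqref{mom} now gives,
uniformly,
\begin{gather}\label{last}
2\Lambda'\E C^3
=\E\{C_{zz}^2-6(m+\Lambda)CC_z^2+6m\Lambda C^4\}-Q'''
\longrightarrow\nu .
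\end{gather}

If $h<h_2$, then $\nu<0$ and $\Lambda-m$ is strictly decreasing. So
$f''$ has at most two zeros in $[s_-,s_+]$, whereas three support points
would require four. This proves (ii).

If $h>h_2$, then $\Lambda$ is strictly increasing. On a gap in the
support $m$ is constant, so $f'''$ can change sign only from $-$ to $+$
and vanishes on no interval. Since $f''\le0$ at both ends of the gap,
$f''<0$ inside it. But $f'$ vanishes at both ends, so there is no gap.
Hence $f$ is constant on $[s_-,s_+]$ and $m=\Lambda$ on $[s_-,s_+)$. By
\eqref{last}, $m'$ is continuous and positive there. The masses of the
two atoms follow from $m\to\lambda\in(0,1)$, and (iii) is proved.
\end{proof}

A rough quadrature, on which none of the proofs depends, gives
$h_1\approx0.57$ and $h_2\approx0.94$ for $p=3$. On this evidence the
example $p=3$, $h=1$ plotted by GS lies slightly beyond the triple
point. Their value of $x$ at the transition is then the limiting mass of
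the lower atom of an FRSB measure.

\end{document}
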